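# Tame Preferences on Diffuse Spaces: Savage without continuity

Claude

*Autonomous unpublished manuscript*

## Abstract

Partially ordered preferences among acts are studied under the Sure Thing Principle, with no continuity, Archimedean, monotonicity or cancellation postulate. Events form a σ-algebra and acts may be pasted along countable partitions. The preference is assumed to be *diffuse* (on a Polish space: no single state matters) and *tame* (it has the Baire property on countable products of finite menus). It is shown that either there is a continuum of pairwise incomparable acts, or the preference is governed lexicographically by an essentially unique sequence of countably additive, state-dependent expected utilities. A finite sequence represents the preference exactly. An infinite one decides every pair of acts that it separates, and the remaining ties may be broken non-additively. This gives a utility theory for those generalized qualitative probability structures that are tame, diffuse and free of such a continuum.

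## 1 INTRODUCTION

The derivation of expected utility in [Savage, 1954] rests on postulates of two kinds. Some, above all the Sure Thing Principle, express rationality. Numbers are then obtained from P6, a continuity postulate with no such justification. Lehmann [Lehmann, 1996] kept the Sure Thing Principle while allowing undecided pairs of acts, negligible events, and betting preferences that depend on the prizes. He characterized the resulting *generalized qualitative probabilities* and left their utility theory open. He also suggested that P6 might be replaced by a new postulate, (Q7), together with cancellation conditions in the style of [Scott, 1964].

Three lines of work bear on these questions. Each relies on objective lotteries or on a substitute for P6.

- Monotone continuity yields probabilities [Villegas, 1964; Mackenzie, 2019], and continuity assumptions yield state-dependent utilities [Wakker and Zank, 1999; Hill, 2010]. In [Chew and Sagi, 2006], continuity gives way to an Archimedean condition on events.

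- Lexicographic utilities are derived from lotteries in [Hausner, 1954] and [Blume *et al.*, 1991]. The closest work in Savage's framework is [Cruz-Sanchez, 2016]. There, every conditional preference is total and satisfies P4 and P6, and the lexicographic rule is itself a postulate.

- Partial preferences are represented in [Nau, 2006] and [Galaabaatar and Karni, 2013], using both lotteries and continuity.

This work shows that, when no single state matters, measurability can do the work of P6. If such a preference obeys the Sure Thing Principle, has the Baire property, and admits no continuum of pairwise undecided acts, then it maximizes a state-dependent expected utility, up to ties (Theorem 1). Unless the ties are all indifferences, they are broken by a second such utility, and so on (Theorem 2). The underlying measures and their countable additivity are derived. Under the same hypotheses, Lehmann's postulates yield a numerical probability, and his version of P4 makes the first utility state-independent on countably-valued acts (Theorem 3). Neither (Q7) nor Scott's conditions are needed.

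That the Baire property can force continuity is an old idea for group homomorphisms [Pettis, 1950] and finitely additive measures [Christensen, 1974]. Here neither a group nor a measure is given. In the theory of preferences, definability has served to prove impossibility results [Zame, 2007; Lauwers, 2016]. Our hypothesis on undecided acts is modelled on the thin orders of [Harrington *et al.*, 1988].

## 2 PREFERENCES AND POSTULATES

$S$ is a set of states, $\Sigma$ a σ-algebra of events, and $F$ a set of consequences. The *acts* form a non-empty set of functions from $S$ to $F$ with two properties:

- $\{f\ne g\}$ is an event for all acts $f,g$;
- if the events $E_n$ partition $S$ and the $f_n$ are acts, then the function equal to $f_n$ on each $E_n$ is an act.

Examples are all countably-valued measurable functions, and all Borel maps between two Polish spaces. We write $f_Ag$ for the act equal to $f$ on $A$ and to $g$ elsewhere.

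**Definition 1** *A* preference *is a reflexive and transitive relation $\preceq$ on acts that satisfies the Sure Thing Principle: $f_Ah\preceq g_Ah$ implies $f_Ah'\preceq g_Ah'$. An event $A$ is* null *if any two acts that agree outside $A$ are indifferent. It is* total *if any two such acts are comparable.*

Incomparable acts are called *undecided*. We consider three postulates, numbered to follow Lehmann's. Given a countable partition $(E_n)$ and finite non-empty sets of acts $X_n$, each point of the compact space $X=\prod_nX_n$ defines an act by pasting. Call $X$ a *menu product*.

(**Q8**) *Tameness.* On every menu product $X$, the relation $\preceq$ has the Baire property in $X\times X$.

This restricts the way a preference is described. For Borel acts between Polish spaces, it holds if the preference is Borel, analytic or coanalytic in the codes of the acts. Moreover, relative to an inaccessible cardinal, it is consistent with ZFC that every set of reals definable from reals and ordinals has the Baire property [Solovay, 1970]. In that model, every preference on such acts that is so definable is tame.

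(**Q9**) *Diffuseness.* Every countably complete ultrafilter of $\Sigma$ contains a null event.

For the Borel sets of a Polish space, this just says that every singleton is null. In general, it implies that every ultrafilter contains a decreasing sequence whose intersection is null.

(**Q10**) *Narrowness.* There is no family of $2^{\aleph_0}$ pairwise undecided acts.

Total preferences are narrow. A preference that is tame, diffuse and narrow is called *regular*. Each of the three properties is inherited by the restriction to an event, i.e., to the acts that agree with a fixed act outside that event.

### 2.1 TRADES

A *trade* $x=(f\to g)$ is the passage from $f$ to $g$. Its *support* is $\{f\neq g\}$. Two trades are identified if they have the same support and the same initial and final values on it. A trade is *on* $A$ if its support lies in $A$. By the Sure Thing Principle we may write $x\succeq0$ for $f\preceq g$, and similarly $x\succ0$ and $x\sim 0$.

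Put $-x=(g\to f)$ and $x|A=(f\to g_Af)$. For measurable $\varphi:S\to\{-1,0,1\}$, the trade $\varphi x$ is $x$ where $\varphi=1$, is $-x$ where $\varphi=-1$, and changes nothing elsewhere.

Trades $x,y$ are *composable* if they can be written $f\to g$ and $g\to h$. In that case $x+y=(f\to h)$, and transitivity gives

$$x\succeq0,\ y\succeq0\ \Rightarrow\ x+y\succeq0,\quad\text{strictly if one premise is strict.}\tag{1}$$

Trades with disjoint supports, called *disjoint*, are composable. So are $\varphi x$ and $\psi x$ whenever $\varphi+\psi$ takes its values in $\{-1,0,1\}$, since at each state the numbers $0,\varphi,\varphi+\psi$ then lie among two consecutive integers. Composability may be checked separately on the cells of a finite partition. These remarks justify all the uses of (1) below.

For disjoint $x,y$ we write $x\preceq y$ for $y-x\succeq0$. A trade $y$ supported outside $T$ *dominates* $T$ if $z\preceq y$ for every trade $z$ on $T$.

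### 2.2 UTILITIES

Measures are finite and countably additive unless stated otherwise.

**Definition 2** *A* utility *is a real function $U$ on acts, taken up to an additive constant, such that $U(x)=U(g)-U(f)$ depends only on the trade $x=(f\to g)$, and $|U(x)|\le\lambda(\operatorname{supp}x)$ for some nonatomic measure $\lambda$. We say that $\lambda$* controls *$U$. A utility is* leading *if it is not zero and $U(x)>0$ implies $x\succ0$.*

The least control of $U$ is the measure $\lambda_U(A)=\sup\{U(x):x\text{ on }A\}$. Each $A\mapsto U(x|A)$ is a nonatomic signed measure. By the Radon–Nikodym theorem, $U(f)=\int u_f\,d\lambda$ up to a constant, where $|u_f|\le1$ and $u_f=u_g$ almost everywhere on $\{f=g\}$. For countably-valued acts this reads $\int u(s,f(s))\,d\lambda$. A utility is therefore a state-dependent expected utility.

We use Lyapunov's convexity theorem [Lyapunov, 1940] in the following form, obtained by repeated halving. Given finitely many nonatomic signed measures on an event $B$, there is a measurable $\theta:B\to[0,1)$ such that $\nu(\theta^{-1}G)=|G|\,\nu(B)$ for each of these measures $\nu$ and every Borel set $G$. Here $|G|$ is Lebesgue measure. Call $\theta$ a *uniform coordinate*.

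**Lemma 1** *Let $U=(U_1,\dots,U_k)$ be a list of utilities.*

1. *If they are linearly independent on $B$, there are disjoint trades $\rho_1,\dots,\rho_k$ on $B$ whose values $U(\rho_a)$ form a basis of $\mathbb R^k$. The values of $U$ on acts then have non-empty interior, and its values on trades on $B$ cover a neighborhood of $0$.*
2. *A utility that vanishes on all trades $x$ with $U(x)=0$ is a linear combination of the $U_i$.*
3. *A leading utility is unique up to a positive factor.*

**Proof:** Choose trades $x_a$ on $B$ whose values form a basis, and a uniform coordinate $\theta$ for all the measures $U_i(x_a|\cdot)$. Let $\rho_a$ be the restriction of $x_a$ to $\theta^{-1}[\frac{a-1}k,\frac ak)$. Restricting further realizes every $\sum t_aU(\rho_a)$ with $0\le t_a\le1$, from a common initial act. This proves 1, and 2 follows. Two independent leading utilities would take opposite signs on some trade, which gives 3. ∎

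In particular, if $V$ is leading on $B$ and $U$ is leading on a larger event, then $U=cV$ on $B$ for some $c\geq0$.

## 3 THE LEADING UTILITY

A property is *generic* if it holds on a comeager set. For the Kuratowski–Ulam theorem and the topological zero–one law, see [Kechris, 1995, Section 8]. The two arguments in the next lemma go back to [Mycielski, 1964] and [Talagrand, 1980].

**Lemma 2**

1. *For a tame and narrow preference, every menu product has a cylinder $C$ such that a generic pair in $C\times C$ is comparable.*
2. *Let $G$ be comeager in a countable product of finite sets. There are a point $y^*$ and a partition $J_0,J_1$ of the indices such that every point that agrees with $y^*$ on $J_0$, or on $J_1$, lies in $G$.*

**Proof:** If 1 fails, every cylinder has subcylinders $C_0,C_1$ such that the undecided pairs contain a countable intersection of dense open subsets of $C_0\times C_1$. Split repeatedly in this way. At stage $j$, shrink the $2^j$ cylinders so that each pair of them lies in the first $j$ dense open sets attached to the split that separated them. Distinct branches give undecided acts, contrary to (Q10).

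For 2, let $G\supseteq\bigcap O_i$, with the $O_i$ decreasing, open and dense. Choose consecutive finite intervals $I_i$ of indices, and a pattern on each $I_i$ that forces membership in $O_i$ whatever precedes it. This is possible since there are finitely many prefixes. Let $y^*$ carry all the patterns, and let $J_0$ and $J_1$ collect the even and the odd intervals. ∎

Our substitute for continuity can now be proved.

**Lemma 3** *Let the preference be tame and narrow, and let $T_0\supseteq T_1\supseteq\cdots$ have empty intersection. For some $n$, a trade on $T_0-T_n$ dominates $T_n$.*

**Proof:** Keep all acts fixed outside $T_0$, and put $E_j=T_j-T_{j+1}$. Write $(a,p)$ for the act that is $a$ on $T_0-T_n$ and $p$ on $T_n$. If the claim fails, we can choose inductively finite sets of acts $X_0\subseteq X_1\subseteq\cdots$ such that

$$\text{for all }a,e\in\textstyle\prod_{j<n}X_j\text{ there are }p,q\in X_n\text{ with }(a,p)\not\preceq(e,q).\tag{2}$$

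In the cylinder given by Lemma 2, a generic quintuple is a chain. By symmetry the increasing quintuples are non-meager. They are therefore comeager in a product of five cylinders, given by prefixes $a_0,\dots,a_4$ of a common length $n$. By the Kuratowski–Ulam theorem, a generic pair of tails $(u,v)\in\prod_{j\ge n}X_j^2$ satisfies

$$(a_0,u)\preceq(a_1,v)\preceq(a_2,u)\preceq(a_3,v)\preceq(a_4,u).$$

Apply Lemma 2 to this comeager set, obtaining $(u^*,v^*)$, $J_0$ and $J_1$. If $u$ and $u'$ both agree with $u^*$ on $J_0$, then $(a_0,u)\preceq(a_1,v^*)\preceq(a_2,u')$. By the Sure Thing Principle, $(a_0,u)\preceq(a_2,u')$ whenever $u$ and $u'$ agree with each other on $J_0$. Likewise $(a_2,u')\preceq(a_4,u'')$ whenever $u'$ and $u''$ agree on $J_1$.

Any two tails $u,u''$ are joined by such a $u'$. Hence $(a_0,u)\preceq(a_4,u'')$ for all tails, contradicting (2). ∎

**Corollary 1** *For a tame and narrow preference, a countable union of null events is null.*

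**Proof:** Finite unions are null by transitivity. Make the events disjoint and apply Lemma 3 to their tail unions. The dominating trade is indifferent to $0$, so some tail is null. ∎

Lemma 3 clearly remains true if the intersection is merely null. By iterating it, one obtains $n_0<n_1<\cdots$ such that

$$\text{a trade on }T_{n_j}-T_{n_{j+1}}\text{ dominates }T_{n_{j+1}}\quad\text{for every }j.\tag{3}$$

**Lemma 4** *For a tame and narrow preference, every infinite sequence of disjoint events has a total member.*

**Proof:** Otherwise there are disjoint undecided trades $x_n$. Making or not making each of them gives a menu product $2^{\mathbb N}$. After fixing finitely many coordinates, we may assume that a generic pair $(u,v)$ is comparable.

Let $u^n$ be $u$ with coordinate $n$ flipped. The acts $u$ and $u^n$ are undecided, and generically both are comparable with $v$. So, generically, $u\preceq v$ iff $u^n\preceq v$. The same holds for flips of $v$. By the zero–one law, the set $\{u\preceq v\}$ is meager or comeager. Its union with its mirror image is comeager, so both are comeager. Hence $u\sim v\sim u^n$ for a generic pair, a contradiction. ∎

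**Lemma 5** *A regular total preference for which $S$ is not null has a leading utility.*

**Proof:** *Ideal best and worst acts.* Consider the directed set of pairs $i$ consisting of a finite partition of $S$ and a finite non-empty set of acts. On each cell of the partition, let $l_i$ be a worst and $h_i$ a best member of that set, given the cell. Fix an ultrafilter containing the final segments of the directed set, and compare families of acts $(f_i)$ along it.

This extends $\preceq$ to a total preorder that satisfies the Sure Thing Principle for the events of $\Sigma$. The families $l=(l_i)$ and $h=(h_i)$ satisfy $l\preceq f\preceq h$ given any event, for every act $f$.

Put $w(A)=h_Al$, and write $A\trianglelefteq B$ for $w(A)\preceq w(B)$. This is a qualitative probability in Savage's sense. By (1), after making the $A_j$ disjoint,

$$A_j\trianglelefteq B_j\ (j\le p),\ \text{ the }B_j\text{ disjoint}\ \Rightarrow\ \textstyle\bigcup A_j\trianglelefteq\bigcup B_j.\tag{4}$$

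*A probability.* Call $A$ *$k$-small* if there are $k$ disjoint events $B$ with $A\trianglelefteq B$. By (4), a union of $p$ events that are $pk$-small is $k$-small. The event $S$ is not $2$-small.

If a trade on $Y$ dominates a disjoint event $T$, then $T\trianglelefteq Y$. In (3), therefore,

$$T_{n_{j+1}}\trianglelefteq T_{n_j}-T_{n_{j+1}},\tag{5}$$

and $T_{n_k}$ is $k$-small. By diffuseness, every ultrafilter of $\Sigma$ contains a $k$-small event. So, for every $k$, $S$ has a finite partition into $k$-small events.

Fix $m$ and partition $S$ into $2m(m+1)$-small events. Deal them one at a time into bins $C_1,\dots,C_m$, always into a currently smallest bin. Let $D_i$ be the last event put into $C_i$ (empty if there is none), and let $D=\bigcup D_i$. Then $C_i-D_i\trianglelefteq C_j$ for all $i,j$, and $D$ is $2(m+1)$-small.

If $C_j\trianglelefteq D$ for some $j$, then $S$ is a union of $m+1$ events that are $2(m+1)$-small, which is impossible. So $D\trianglelefteq C_j$ for all $j$. By (4), every union of $r$ bins is $\trianglelefteq$ every union of $r+1$ bins.

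When such *almost uniform* partitions exist for every $m$, there is a finitely additive probability $P$ such that $A\trianglelefteq B$ implies $P(A)\le P(B)$ [Savage, 1954, Theorem 3.3.2]; this existence argument works on any algebra. By (5), $P(T_n)\to0$ whenever $T_n\downarrow\emptyset$, so $P$ is countably additive. It is nonatomic, because $k$-small events have probability at most $1/k$.

*The utility.* For an act $f$, put
$$\mu_f(A)=\inf\{P(B):f_Al\preceq w(B)\}\in[0,P(A)].$$
If $P(B)>\mu_f(A)$ then $f_Al\prec w(B)$, and if $P(B)<\mu_f(A)$ then $w(B)\prec f_Al$. Hence there are $B',B\subseteq A$, of probabilities arbitrarily close to $\mu_f(A)$, such that
$$w(B')\preceq f_Al\preceq w(B).$$
In the extreme cases take $B'=\emptyset$ or $B=A$. These comparisons can be added over disjoint events $A$, so $\mu_f$ is additive.

Thus $U(f)=\mu_f(S)$ is a utility controlled by $P$. Also $f\preceq g$ implies $U(f)\le U(g)$, so by totality $U(x)>0$ implies $x\succ0$.

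It remains to see that $U\ne0$. Choose $T_n\downarrow\emptyset$ with all $P(T_n)>0$. By Lemma 3, a trade $a\to e$ on some $Y=T_0-T_n$ dominates $T_n$. Whenever $B'\subseteq Y$ and $w(B')\preceq a_Yl$, we get $w(T_n\cup B')\preceq e_Yl$. Hence $\mu_e(Y)-\mu_a(Y)\geq P(T_n)>0$. ∎

Totality may now be removed.

**Theorem 1** *A regular preference for which $S$ is not null has a leading utility, unique up to a positive factor.*

**Proof:** *A partition into total events.* Let $\mathcal I$ be the σ-ideal generated by the total events. Suppose $S\notin\mathcal I$. By Lemma 4, some $B\notin\mathcal I$ cannot be split into two events outside $\mathcal I$. Then $\{A:B-A\in\mathcal I\}$ is a countably complete ultrafilter with no null member, contrary to (Q9).

So $S$ has a finite or countable partition into total events $E_n$. By Corollary 1 we may take them all non-null. Let $U_n$ be the leading utility on $E_n$, scaled so that its least control $P_n$ is a probability.

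*The candidate.* Take a uniform coordinate for $P_n$ on each $E_n$, and apply Lemma 4 to the preimages of disjoint intervals. We obtain a total event $A$ and a number $\gamma>0$ such that $P_n(A\cap E_n)=\gamma$ for all $n$.

The leading utility $V$ of $A$ equals $c_nU_n$ on $A\cap E_n$, with $c_n\ge0$. Since $\lambda_V(A)=\gamma\sum c_n$, we may scale it so that $\sum c_n=1$. Put
$$U(x)=\sum_n c_nU_n(x|E_n).$$
This utility equals $V$ on $A$, and its least control is $P=\sum c_nP_n$. Fix a trade $x$ with $U(x)>0$. We must show that $x\succ0$.

Let $\theta$ be, on each $E_n$, a uniform coordinate for $P_n$, $P_n(\cdot\cap A)$ and $U_n(x|\cdot)$. Write $[G]=\theta^{-1}G$. Then $P([G])=|G|$ and $U(x|[G])=|G|\,U(x)$. Moreover,

$$\text{if }|G|>0\text{ and }[G]\text{ is total, then }U\text{ is leading on }[G].\tag{6}$$

Indeed, the leading utility of $[G]$ is $d_nU_n$ on $[G]\cap E_n$ and $\alpha V$ on $[G]\cap A$, for some $d_n,\alpha\geq0$. Since $P_n([G]\cap A\cap E_n)>0$, we have $d_n=\alpha c_n$ for all $n$.

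*Bad points.* Call $t\in[0,1]$ *bad* if it has no neighborhood $G$ with $[G]$ total. By Lemma 4, the set $Z$ of bad points is finite. Intervals will now be half-open and of positive length. Put
$$O_n=[0,1)\cap\bigcup_{t\in Z}[t-\tfrac1n,t+\tfrac1n).$$
By compactness, a finite union of intervals outside $O_n$ splits into finitely many intervals $G$ with $[G]$ total. On each of them $x|[G]\succ0$, by (6). We are done if $Z$ is empty. Otherwise it suffices to find $n$ and an interval $K$ outside $O_n$ such that $x|[O_n\cup K]\succ0$.

We first claim that, for any interval $K'$ missing $Z$, some trade $z$ on $[K']$ satisfies $z+x|[Z]\succeq0$. By Lemma 3, for some $p$, a trade $y$ on $[Z]\cap\bigcup_{n<p}E_n$ dominates the rest of $[Z]$. For each $n<p$, choose disjoint trades $z_n,z_n'$ on $[K']\cap E_n$ with positive $U_n$. As $P_n([Z]\cap E_n)=0$,
$$z_n+x|([Z]\cap E_n)\succ0\quad\text{and}\quad z'_n\succ y|E_n .$$
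So $z=\sum_{n<p}(z_n+z_n')$ proves the claim.

Next apply (3) to the events $[O_n-Z]$. It gives trades $y_j$ on $[G_j]$, where $G_j=O_{n_j}-O_{n_{j+1}}$, that dominate $[O_{n_{j+1}}-Z]$. Starting from a large enough $n_0$, we can choose pairwise disjoint intervals $K_j,K_j'$ outside $O_{n_0}$ with
$$|K_j|\,U(x)>|G_j|+|K_j'|.$$
By Lemma 4, $[G_j\cup K_j\cup K'_j]$ is total for some $j$. Take $z$ on $[K_j']$ as in the claim. By (6),
$$x|[K_j]-y_j-z\succ0.$$
Adding $y_j+x|[O_{n_{j+1}}-Z]\succeq0$ and $z+x|[Z]\succeq0$ gives $x|[O_{n_{j+1}}\cup K_j]\succ0$. Uniqueness is part of Lemma 1. ∎

## 4 THE LEXICOGRAPHIC EXPANSION

Theorem 1 cannot simply be applied again to the ties, because tied acts are not closed under pasting. We shall find a measuring rod among the ties and extend its readings to all trades.

Through Lemma 12, the preference is regular, and $U=(U_1,\dots,U_k)$, with $k\geq1$, is a list of linearly independent utilities controlled by $\lambda$. A trade $x$ is *neutral* if $U(x)=0$. We assume that some neutral trade is not indifferent to $0$.

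**Lemma 6** *Let $\nu$ be a nonatomic $\mathbb R^d$-valued measure with $\nu(B)=0$, and let $(E_j)$ be a finite (resp. countable) partition of $B$. Then $B$ has a finite (resp. countable) partition into events $B_i$ with $\nu(B_i)=0$, each meeting at most $d+1$ cells. If all $\lambda(E_j)>0$, we may require that all $\lambda(B_i)>0$.*

**Proof:** Put $v_j=\nu(E_j)$. Call a bounded non-negative sequence $t$ *balanced* if $\sum t_jv_j=0$. It suffices to write the constant sequence $1$ as a sum of non-zero balanced sequences, each with at most $d+1$ non-zero terms. Each cell is then cut in these proportions by a uniform coordinate for $\nu$ and $\lambda$. In the finite case, use the extreme rays of the cone of balanced sequences.

In the countable case, let $t$ be balanced and strictly positive. A linear form that is non-negative on all the $v_j$ must vanish on them. So finitely many of the $v_j$ generate their whole span as a convex cone. For large $J$, we can therefore write $\frac12\sum_{j>J}t_jv_j=\sum\epsilon_jv_j$, using only those generators, with $0\le\epsilon_j<t_j/2$.

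Let $s_j=t_j/2+\epsilon_j$ for $j\le J$, and $s_j=0$ beyond. Then $s$ is balanced, and $t-s$ is balanced and strictly positive. Repeating this with $J\to\infty$ writes $1$ as a sum of finitely supported balanced sequences. The finite case applies to each of them. ∎

**Definition 3** *A* frame *for a neutral trade $x$ on $B$ is a σ-algebra $\mathcal G$ of events, with unit $B$, such that $x|G$ is neutral for all $G\in\mathcal G$ and every countably complete ultrafilter of $\mathcal G$ contains a null event. A* gauge *is a non-zero nonatomic signed measure $\mu$ on $\mathcal G$ such that $\int\varphi\,d\mu>0$ implies $\varphi x\succ0$, for all $\mathcal G$-measurable $\varphi$ with values in $\{-1,0,1\}$.*

**Lemma 7** *Every countable partition of $B$ into events on which $x$ is neutral is contained in a frame. Every frame has a gauge, unless $x|G\sim0$ for all its members $G$.*

**Proof:** On each cell take a uniform coordinate for $\lambda$ and $U(x|\cdot)$. Let $\mathcal G$ be generated by the cells, these coordinates, and all subevents of $B$ of $\lambda$-measure zero. Then $x$ is neutral on each member of $\mathcal G$. A countably complete ultrafilter of $\mathcal G$ contains a level set of one of the coordinates. All subevents of that level set belong to $\mathcal G$, so (Q9) provides a null member.

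For the second claim, let $x=(f\to g)$, and order the indicators of the events $G\in\mathcal G$ as the acts $g_Gf$ are ordered. This is a regular preference over $\mathcal G$. Apply Theorem 1 to it. ∎

A *ruler* is a neutral trade $r$ together with a frame and a non-negative gauge $m$. The unit $R$ of the frame is its *carrier*, and $m(R)$ is its *length*. Its *parts* are the trades $\varphi r$, of *size* $\int\varphi\,dm$. Restriction to a frame event of positive measure gives a *sub-ruler*. Any trade with a gauge becomes a ruler when it is reversed on the negative set of a Hahn decomposition. So rulers exist.

A ruler *dwarfs* a ruler $r$ with disjoint carrier if all its parts of positive size are $\succ r$. A ruler is *maximal* if none of its sub-rulers is dwarfed.

**Lemma 8** *Let $r$ be a ruler with gauge $m$. Let $x$ be a neutral trade with a frame on an event $B$ disjoint from the carrier of $r$. Either a ruler with carrier $B$ dwarfs $r$, or $x+r$ has a gauge of the form $\mu\oplus m$ on the sum of the two frames.*

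**Proof:** Since $r\succ0$, the sum of the frames has a gauge. By uniqueness it has the form $\mu\oplus cm$, with $c\ge0$. If $c>0$, divide by $c$. If $c=0$, then $\mu$ is a gauge for $x$, and the ruler obtained from it dwarfs $r$. ∎

**Lemma 9** *There is a maximal ruler.*

**Proof:** Suppose not. We construct rulers $r_1,r_2,\dots$, with carriers $R_n$ and gauges $m_n$, such that:

- $r_{n+1}$ dwarfs $r_n$;
- for $i<n$, the event $R_{n+1}\cap R_i$ lies in a frame event of $r_i$ of measure at most $2^{-n}m_i(R_i)$.

Given $r_n$, replace it by a sub-ruler that is dwarfed by some ruler $r'$. The earlier requirements are preserved. Cut each $R_i$, $i<n$, into finitely many frame events of sufficiently small measure. Apply Lemma 6 to $U(r'|\cdot)$ and the partition that these events induce on the carrier $R'$ of $r'$. This splits $R'$ into finitely many events $B$ on which $r'$ is neutral and which satisfy the second requirement. We claim that one of them carries a ruler that dwarfs $r_n$. That ruler will be $r_{n+1}$.

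If none does, Lemma 8 splits each $B$ into finitely many events $D$ with $r'|D\prec r_n$. Let $D_1,\dots,D_M$ be the resulting partition of $R'$. Partition $R'$ also into frame events $H_1,\dots,H_M$ of $r'$, each of positive measure. Then $r'|D_i\prec r_n\prec r'|H_i$, so $(1_{H_i}-1_{D_i})r'\succ0$. The partial sums of the coefficients take values in $\{-1,0,1\}$, and their total is zero. By (1), $0\succ0$. This proves the claim.

Now each $r_n$ has a frame event $G_n$ that misses all later carriers, with $0<m_n(G_n)<m_n(R_n)$. The trades $y_n=r_n|G_n$ are disjoint, and $0\prec y_n\prec y_{n+1}$. Their sums induce a tame and narrow preference on the subsets of $\mathbb N$. By Lemma 3, for some $n$, a signed sum of $y_1,\dots,y_n$ dominates all later indices. But $y_{n+1}+\dots+y_{2n+1}$ is strictly better than any such sum. ∎

Fix a maximal ruler, and trades $\rho_a$ as in Lemma 1. Choose a sub-ruler whose carrier $R$ has such small $\lambda$-measure that the vectors $U(\rho_a|(S-R))$ are still a basis. Cut $R$ into frame events $R_0,\dots,R_{k+3}$ of a common length $\ell$. Cut $S-R$ into $k+4$ events that are equal for all the measures $U(\rho_a|\cdot)$. Pairing them gives a partition $C_0,\dots,C_{k+3}$ of $S$ such that $R_i\subseteq C_i$ and $U_1,\dots,U_k$ are independent on each $C_i-R_i$.

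For a neutral trade $x$ outside $R_i$, define its *value* by
$$v_i(x)=\sup\{\text{size of }p:\ p\text{ a part of the sub-ruler on }R_i,\ p\prec x\},$$
with $\sup\emptyset=-\ell$. By maximality, the second alternative of Lemma 8 holds for every frame of $x$ on $S-R_i$. For each event $G$ of that frame, $v_i(x|G)$ is then $\mu(G)$ truncated to $[-\ell,\ell]$. Dropping the index, we have four properties.

- **(V1)** $v(-x)=-v(x)$, and $v(x)>0$ implies $x\succ0$.
- **(V2)** If $x,y$ are composable and $|v(x)|+|v(y)|<\ell$, then $v(x+y)=v(x)+v(y)$.
- **(V3)** If the $x_n$ are disjoint and neutral, then $v(x_n)\to0$ and $v(\sum_{j\geq n}x_j)\to0$.
- **(V4)** $v_i(x)=v_j(x)$ if $x$ is outside $R_i\cup R_j$.

Property (V1) is immediate. For (V2), compare $x$ and $y$ with disjoint parts of sizes just below, and then just above, their values. For (V3), use a frame of $\sum x_n$ that contains the supports of the $x_n$. For (V4), apply Lemma 8 to the sub-ruler on $R_i\cup R_j$.

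**Lemma 10** *The control $\lambda$ can be enlarged so that, for each $i$, $v_i(x)\to0$ uniformly as $\lambda(\operatorname{supp}x)\to0$.*

**Proof:** It is enough to treat one $i$. We work outside $R_i$. Every trade on an event of $\lambda$-measure zero is neutral. Take a maximal disjoint family of such events, each carrying a trade of non-zero value. By (V3) the family is countable. Let $N$ be its union.

If $N$ is not empty, it is not null. Let $V$ be its leading utility, and add $\lambda_V$ to $\lambda$. Suppose $z$ is a trade on $N'\subseteq N$, with $\lambda_V(N')=0$. There are disjoint trades $z_n$ on $N-N'$ with $V(z_n)>0$. Then $\pm z\prec z_n$, so $|v(z)|\le v(z_n)\to0$. By the maximality of the family and (V2), $v$ vanishes on all trades whose support has measure zero for the enlarged $\lambda$.

Suppose now that the $x_n$ are neutral, $\sum\lambda(\operatorname{supp}x_n)<\infty$, and $v(x_n)>\epsilon>0$. Let $T_m=\bigcup_{n\geq m}\operatorname{supp}x_n$. The event $\bigcap T_m$ has measure zero, so the restriction of $x_n$ to it has value $0$. By Lemma 6, the rest of $x_n$ is a countable sum of disjoint neutral restrictions, each missing some $T_m$.

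By (V3), some finite sum $x'_n$ of these leaves a remainder of absolute value less than $\epsilon/3$. By (V2), $|v(x'_n)|>\epsilon/3$. Each $x_n'$ is on $T_n-T_m$ for some $m$. So a subsequence of the $x'_n$ is disjoint, contradicting (V3). ∎

From now on, a trade is *small* if its support has sufficiently small $\lambda$-measure.

**Lemma 11** *For each $i$ there is a utility $W_i$ on $S-C_i$ that agrees with $v_i$ on small neutral trades.*

**Proof:** We make a trade neutral by adding a randomly placed compensation. Take $\rho_1,\dots,\rho_k$ on $C_i-R_i$ as in Lemma 1. On the support of $\rho_a$, take a uniform coordinate for $\lambda$ and $U(\rho_a|\cdot)$, with values in the circle $\mathbb T=\mathbb R/\mathbb Z$.

For $t\in\mathbb T$ and $s$ near $0$, let $\rho_a(t,s)$ be $\rho_a$ restricted to the arc $[t,t+s)$ if $s\geq0$, and $-\rho_a$ restricted to the arc $[t+s,t)$ if $s<0$. Then
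$$U(\rho_a(t,s))=s\,U(\rho_a),\qquad \rho_a(t,s)+\rho_a(t+s,s')=\rho_a(t,s+s').$$
For a small trade $x$ outside $C_i$, write $U(x)=-\sum s_aU(\rho_a)$. For $t\in\mathbb T^k$ put
$$x^t=x+\sum_a\rho_a(t_a,s_a).$$
This trade is neutral. The measure of its support is at most a constant times that of the support of $x$.

One passes from $x^t$ to $x^{t'}$ by composing with a neutral trade whose support has measure tending to $0$ as $t'\to t$. By Lemma 10 and (V2), $v(x^t)$ is continuous in $t$. Define
$$W_i(x)=\int_{\mathbb T^k}v(x^t)\,dt.$$
If $x$ is neutral, this is $v(x)$. If $x$ and $y$ are small and composable, then $(x+y)^t=x^t+y^{t+s}$, where $s=(s_a)$ corresponds to $x$. By (V2) and translation invariance, $W_i(x+y)=W_i(x)+W_i(y)$.

Extend $W_i$ to all trades outside $C_i$ by summing over a finite partition into events of small measure. Passing to common refinements shows that the result does not depend on the partition. It is additive under composition.

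Finally, $A\mapsto\sup\{W_i(x):x\text{ on }A\}$ is finite and finitely additive. By Lemma 10 it tends to $0$ with $\lambda(A)$. It is therefore a nonatomic measure, and it controls $W_i$. ∎

**Lemma 12** *There is a utility $W$, independent of $U_1,\dots,U_k$, such that $x\succ0$ for every neutral $x$ with $W(x)>0$.*

**Proof:** Fix $k$ trades on $C_0$ whose $U$-values form a basis. For each $i\ge1$, subtract from $W_i$ a linear combination of $U_1,\dots,U_k$ so that it vanishes on these trades.

Outside $C_i\cup C_j$, every neutral trade is a finite sum of small neutral restrictions. By (V4), $W_i-W_j$ vanishes on it. By Lemma 1, $W_i-W_j$ is there a combination of $U_1,\dots,U_k$, and our normalization makes it zero. Hence $W_1,\dots,W_{k+3}$ are restrictions of a single utility $W$. It is positive on the small parts of positive size of the sub-ruler on $R_0$. These are neutral, so $W$ is independent of $U_1,\dots,U_k$.

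Let $x$ be neutral, with $W(x)>0$. Apply Lemma 6 to the cells $C_i$ and the measure
$$A\mapsto\Big(U(x|A),\ W(x|A)-W(x)\frac{\lambda(A)}{\lambda(S)}\Big).$$
It splits $x$ into finitely many neutral restrictions with positive $W$. Each meets at most $k+2$ cells, so it misses some $C_i$ with $i\geq1$. Cut each of them, by a uniform coordinate, into small neutral trades with positive $W$. On these $v_i=W>0$, so they are $\succ0$ by (V1). Hence $x\succ0$. ∎

**Definition 4** *An* expansion *of a preference is a finite (possibly empty) or infinite sequence $U_1,U_2,\dots$ of linearly independent utilities such that:*

1. *$f\prec g$ whenever some $U_i$ separates $f$ from $g$ and the first one that does so favors $g$;*
2. *if the sequence is finite, $f\sim g$ whenever no $U_i$ separates them.*

**Theorem 2** *Let a preference be tame and diffuse. Either there are $2^{\aleph_0}$ pairwise undecided acts, or the preference has an expansion. The length of an expansion is unique, and each term is unique up to a positive factor and the addition of a linear combination of earlier terms.*

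**Proof:** Assume narrowness. If $S$ is null, take the empty sequence. Otherwise Theorem 1 gives $U_1$. Given $U_1,\dots,U_k$, stop if all neutral trades are indifferent to $0$. If not, Lemma 12 gives $U_{k+1}$.

For uniqueness, suppose that the first $k$ terms of two expansions have the same span. By Lemma 1, each expansion stops there exactly when all neutral trades are indifferent to $0$. If they continue, no neutral trade can satisfy $U_{k+1}(x)>0>U'_{k+1}(x)$. By Lemma 1, $U'_{k+1}$ is a positive multiple of $U_{k+1}$ plus a combination of earlier terms. ∎

Conversely, the lexicographic order given by any finite or infinite sequence of utilities is regular. It is total. It is Borel on menu products, where utilities are continuous. It is diffuse, because a weighted sum of the controls is nonatomic, and the level sets of a uniform coordinate for that sum are null.

**Corollary 2** *A preference is represented by a single utility iff it is tame, diffuse, and represented by some real-valued function.*

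**Proof:** Necessity has just been noted. A preference with a real representation is total, so Theorem 2 gives an expansion. If it had two terms, the values of $(U_1,U_2)$ on acts would cover a rectangle, by Lemma 1. The vertical sections of that rectangle would give uncountably many disjoint non-degenerate intervals of real numbers. ∎

## 5 UTILITY FOR GENERALIZED QUALITATIVE PROBABILITY

In this section the acts are all the countably-valued measurable functions. Lehmann's structures have one relation $\le_A$ for each event $A$. His postulates are as follows.

- (Q1), (Q2): $\le_A$ is transitive, and acts that agree on $A$ are indifferent for it.
- (Q3), (Q4): Let $A\cap B=\emptyset$ and $f\sim_Bg$. Then $f\le_Ag$ implies $f\le_{A\cup B}g$. The converse holds unless $\le_{A\cup B}$ coincides with $\le_B$.
- (Q5), (Q6): All non-trivial $\le_A$ induce the same order $\le$ on consequences, and $d<c$ for some $c,d$.

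The generalized qualitative probability is defined by $B\le C$ iff $c_Bd\le_{B\cup C}c_Cd$ for all $d<c$. His optional postulate (R), the analogue of P4, says that this comparison does not depend on the pair $d<c$.

Each $\le_A$ is a preference in our sense [Lehmann, 1996, Lemma 5]. By (Q2)–(Q4), if $B\subseteq A$ and $f=g$ on $A-B$, then

$$f\le_Bg\ \Rightarrow\ f\le_Ag,\quad\text{and conversely if }B\text{ is not null for }\le_A.\tag{7}$$

Call $A$ *regular* if $\le_A$ is regular and non-trivial. Such an event may well be negligible within $S$. Let $U_A$ be its leading utility, scaled so that its least control $P_A$ is a probability.

**Theorem 3** *Assume (Q1)–(Q6). Let $A$ be regular, and let $B,C\subseteq A$.*

1. *The consequences are totally preordered.*
2. *$B\le C$ implies $P_A(B)\le P_A(C)$.*
3. *If $P_A(B)>0$, then $B$ is regular, $P_B=P_A(\cdot\mid B)$, and $U_B=U_A/P_A(B)$ on the trades on $B$.*
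4. *If (R) holds, then $P_A(B)<P_A(C)$ implies $B<C$, and there is a bounded non-constant $u_A:F\to\mathbb R$ such that*
$$\int u_A(f)\,dP_A<\int u_A(g)\,dP_A\ \Rightarrow\ f<_Ag .$$
*If, in addition, $\le_A$ has some real representation, then this expected utility represents it.*

**Proof:** By Lemma 4, some subevent of $A$ of positive probability is total. Claim 1 follows by (7) and (Q5).

For $d\le c$, the measure $\nu_{dc}(B)=U_A((d\to c)|B)$ is non-negative, and it is zero if $d\sim c$. Consider a trade on $B$ that involves finitely many consequences, all between $d$ and $c$. Its utility is at most $\nu_{dc}(B)$. By countable additivity, $P_A(B)=\sup_{d<c}\nu_{dc}(B)$. If $B\le C$, then (7) gives $\nu_{dc}(B)\le\nu_{dc}(C)$ for all $d<c$. This proves 2.

Claim 3 follows from (7) and the uniqueness of leading utilities.

Assume (R). If $\nu_{dc}(B)<\nu_{dc}(C)$, then $c_Bd<_Ac_Cd$. By (7) and (R), $B<C$, and so $P_A(B)\le P_A(C)$. By Lemma 1, applied to indicator acts, $\nu_{dc}$ is therefore a multiple of $P_A$. Since some $\nu_{dc}$ is not zero, the first assertion of 4 follows.

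Let $u_A(c)$ be the value of $U_A$ at the constant act $c$. It is bounded, and $\nu_{dc}=(u_A(c)-u_A(d))P_A$. Countable additivity gives $U_A(f)=\int u_A(f)\,dP_A$. The last assertion follows from Corollary 2. ∎

## 6 FURTHER RESULTS

### 6.1 TIES LEFT BY AN INFINITE EXPANSION

Theorem 2 cannot be made exact by allowing transfinite sequences or non-standard numbers.

**Theorem 4** *There is a tame, diffuse, total qualitative probability on the Borel sets of $[0,1)$ that is represented by no finitely additive measure with values in an ordered abelian group.*

**Proof:** By [Kraft *et al.*, 1959], there is a total qualitative probability on $\{1,\dots,5\}$ with events $A_j<B_j$, $j=1,\dots,4$, such that $\sum1_{A_j}=\sum1_{B_j}$.

Divide $[0,1)$ into ten equal intervals $I_i^+,I_i^-$, $i=1,\dots,5$, called blocks. For $\varphi=1_B-1_A$, put $V_1(\varphi)=\int\varphi$. Let $V_2,V_3,\dots$ list the functionals $\int_J\varphi-\int_{J'}\varphi$, where $J,J'$ are rational intervals of equal length within one block.

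Compare $A$ with $B$ by the first non-zero $V_n(\varphi)$. If they all vanish, $\varphi$ is almost everywhere constant on each block. In that case use the five-point order to compare $\{i:\varphi=-1\text{ on }I_i^+\}$ with $\{i:\varphi=1\text{ on }I_i^+\}$. The result is a total qualitative probability. It is Borel on menu products, and its singletons are null.

For $A\subseteq\{1,\dots,5\}$, let $\hat A=\bigcup_{i\in A}I_i^+\cup\bigcup_{i\notin A}I_i^-$. All these events have length $1/2$. Hence $\hat A_j\prec\hat B_j$ for each $j$, while $\sum1_{\hat A_j}=\sum1_{\hat B_j}$. This excludes any additive representation. ∎

### 6.2 WIDE PREFERENCES AND THEIR TOTAL EXTENSIONS

None of the three postulates can be dropped from Theorem 1. On the Borel sets of $[0,1)$, order events by membership in a fixed ultrafilter. There are only two indifference classes, so there is no leading utility. A principal ultrafilter violates only (Q9), and a non-principal one violates only (Q8). An example that violates only (Q10) is given below.

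No representation is claimed here for preferences with a continuum of pairwise undecided acts. Their tame total extensions, however, are constrained. Diffuseness passes to extensions, so Theorem 1 gives the following.

**Corollary 3** *Let a diffuse preference be contained in a non-trivial tame total preference. Then some non-zero utility $U$ satisfies $f\preceq g\Rightarrow U(f)\le U(g)$. If the preference is the intersection of a non-empty family of such extensions, then moreover $f\prec g$ whenever all their leading utilities strictly favor $g$.*

Lehmann conjectured that every generalized qualitative probability is an intersection of total ones. Even when a tame structure is such an intersection, it may have no non-trivial tame total extension. For Borel subsets of $[0,1)$, put $A\le B$ iff $A-B$ is meager. This generalized qualitative probability is diffuse. It is closed on menu products, hence tame. It is the intersection of the total orders given by the ultrafilters that contain all comeager Borel sets.

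By Corollary 3, a non-trivial tame total extension would give a non-zero nonatomic signed measure that vanishes on all meager Borel sets. This is impossible, since every nonatomic Borel measure is carried by a meager set.

## References

[Blume *et al.*, 1991] L. Blume, A. Brandenburger, and E. Dekel. Lexicographic probabilities and choice under uncertainty. *Econometrica*, 59:61–79, 1991.

[Chew and Sagi, 2006] S. H. Chew and J. S. Sagi. Event exchangeability: probabilistic sophistication without continuity or monotonicity. *Econometrica*, 74:771–786, 2006.

[Christensen, 1974] J. P. R. Christensen. *Topology and Borel Structure*. North-Holland, 1974.

[Cruz-Sanchez, 2016] H. Cruz-Sanchez. Generalized subjective lexicographic expected utility representation. arXiv:1605.07680, 2016.

[Galaabaatar and Karni, 2013] T. Galaabaatar and E. Karni. Subjective expected utility with incomplete preferences. *Econometrica*, 81:255–284, 2013.

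[Harrington *et al.*, 1988] L. Harrington, D. Marker, and S. Shelah. Borel orderings. *Transactions of the American Mathematical Society*, 310:293–302, 1988.

[Hausner, 1954] M. Hausner. Multidimensional utilities. In R. M. Thrall, C. H. Coombs, and R. L. Davis, editors, *Decision Processes*. Wiley, 1954.

[Hill, 2010] B. Hill. An additively separable representation in the Savage framework. *Journal of Economic Theory*, 145:2044–2054, 2010.

[Kechris, 1995] A. S. Kechris. *Classical Descriptive Set Theory*. Springer, 1995.

[Kraft *et al.*, 1959] C. H. Kraft, J. W. Pratt, and A. Seidenberg. Intuitive probability on finite sets. *Annals of Mathematical Statistics*, 30:408–419, 1959.

[Lauwers, 2016] L. Lauwers. Why decision theory remains constructively incomplete. *Mind*, 125:1033–1043, 2016.

[Lehmann, 1996] D. Lehmann. Generalized qualitative probability: Savage revisited. In *Proceedings of the Twelfth Conference on Uncertainty in Artificial Intelligence*, 1996. arXiv:1408.1481.

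[Lyapunov, 1940] A. A. Lyapunov. Sur les fonctions-vecteurs complètement additives. *Izvestiya Akademii Nauk SSSR, Seriya Matematicheskaya*, 4:465–478, 1940.

[Mackenzie, 2019] A. Mackenzie. A foundation for probabilistic beliefs with or without atoms. *Theoretical Economics*, 14:709–778, 2019.

[Mycielski, 1964] J. Mycielski. Independent sets in topological algebras. *Fundamenta Mathematicae*, 55:139–147, 1964.

[Nau, 2006] R. Nau. The shape of incomplete preferences. *Annals of Statistics*, 34:2430–2448, 2006.

[Pettis, 1950] B. J. Pettis. On continuity and openness of homomorphisms in topological groups. *Annals of Mathematics*, 52:293–308, 1950.

[Savage, 1954] L. J. Savage. *The Foundations of Statistics*. Wiley, 1954.

[Scott, 1964] D. Scott. Measurement structures and linear inequalities. *Journal of Mathematical Psychology*, 1:233–247, 1964.

[Solovay, 1970] R. M. Solovay. A model of set-theory in which every set of reals is Lebesgue measurable. *Annals of Mathematics*, 92:1–56, 1970.

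[Talagrand, 1980] M. Talagrand. Compacts de fonctions mesurables et filtres non mesurables. *Studia Mathematica*, 67:13–43, 1980.

[Villegas, 1964] C. Villegas. On qualitative probability σ-algebras. *Annals of Mathematical Statistics*, 35:1787–1796, 1964.

[Wakker and Zank, 1999] P. P. Wakker and H. Zank. State dependent expected utility for Savage's state space. *Mathematics of Operations Research*, 24:8–34, 1999.

[Zame, 2007] W. R. Zame. Can intergenerational equity be operationalized? *Theoretical Economics*, 2:187–202, 2007.
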